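# Optimal Mixing of Any Fixed Number of Strategies in Bimatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated algorithm design needs general subroutines in place of hand-made steps. For approximate Nash equilibria of two-player games, one such subroutine is $(s,t)$-mixing: given $s$ row strategies and $t$ column strategies, find the convex combinations with the least maximum regret. Deng, Li and Li solved the cases $(1,t)$, $(2,2)$ and $(2,3)$ exactly, and suggested that quintic equations could obstruct $(3,3)$. We prove that for all $s,t$ and rational input, some optimal mix needs at most one square root. For all fixed $s,t\ge2$, we compute it in an $n\times n$ game with $O(n^{\lfloor s/2\rfloor+\lfloor t/2\rfloor})$ arithmetic operations. This is linear in the size of the game when $s,t\le3$. When $t$ is unbounded, we show that exact mixing is NP-hard already for $s=2$. For fixed $s$, however, relative error $\epsilon$ is achievable in time $n^{\lfloor s/2\rfloor}\epsilon^{-1/2}$ times a fixed-degree polynomial in the input length and $\log(1/\epsilon)$. Under the strong exponential-time hypothesis, this is optimal up to such a polynomial factor.

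## 1 Introduction

A step of an algorithm can be left to a machine once it has been isolated as a computational problem and solved in general. The designer then no longer needs to invent it anew for each algorithm. How much is gained depends on which instances the general solution covers.

Approximate Nash equilibria provide an example. Deng, Li and Li [10] observed that the classical polynomial-time algorithms first *search* for a few strategies and then *mix* them. They replaced the hand-picked mixing coefficients by the optimal ones. Their main theorem [10, Theorem 4.1] computes these coefficients when one player has a single strategy, or when the players have two and at most three strategies. They asked what happens for larger numbers.

This work gives an exact algorithm for all fixed numbers of strategies. It also determines what remains possible when just one of the two numbers is fixed. Table 1 compares the results.

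| Strategies $(s,t)$ | Deng, Li and Li [10] | This paper |
|---|---|---|
| $(1,t)$ | one linear program | |
| $(2,2)$ | $O(n^2)$ | $O(n^2)$ |
| $(2,3)$ | $O(n^3)$ | $O(n^2)$ |
| $(3,3)$ | open | $O(n^2)$ |
| fixed $s,t\ge2$ | open in general | $O(n^{\lfloor s/2\rfloor+\lfloor t/2\rfloor})$ |
| fixed $s\ge2$, unbounded $t$ | open | NP-hard exactly; factor $1+\epsilon$ in time $n^{\lfloor s/2\rfloor}\epsilon^{-1/2}\operatorname{poly}(L,\log\frac1\epsilon)$ |

*Table 1: Mixing in $n\times n$ games. The input length is $L$.*

### 1.1 Related work

Finding a Nash equilibrium of a bimatrix game is PPAD-complete [6]. Under the exponential-time hypothesis for PPAD, even a small constant error requires quasi-polynomial time [24]. Polynomial-time guarantees have progressed through $1/2$ [8], $0.364$ [3], $0.3393+\delta$ [25] and $1/3+\delta$ [9]. Li and Li [18] recently obtained $0.30954+\delta$.

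The mixing problem was introduced in [10] and studied further, in exact and approximate form, in [11]. It is a building block of the automated framework LegoNE [19]. The algorithm of [18] also calls it, through a routine from [11] with additive error $\epsilon$ and running time polynomial in $1/\epsilon$. For $m\times n$ games, NP-hardness with $s=\Theta(m)$ and $t=\Theta(n)$ is deduced in [10] from [7].

For fixed $s,t$, polynomial-time solvability in principle also follows from general real algebraic methods [2]. Those methods work with algebraic numbers whose degree bounds grow with $s$ and $t$. Our algorithm uses only rational arithmetic, and its output has degree at most two.

Several of our ingredients have precedents:

- We use the standard best-response polyhedra [27].
- The principle that one extra constraint moves an optimum from a vertex to an edge appears in Dubins [12] and in Hillestad and Jacobsen [15].
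- A grid of size $\epsilon^{-1/2}$ for one nonconvex direction was used by Vavasis [26].
- Our reductions encode discrete choices along a parabola, following Pardalos and Vavasis [22] and Matsui [20]. They also use the neighborliness of the moment curve [13] and the splitting of a formula's variables into blocks [23].

Lower bounds in terms of the dimension for other nonconvex programs are given in [17, 1].

### 1.2 The cell-by-cell approach

The algorithms of [10] divide the domain into cells on which both best-response payoffs are linear. Within each cell they solve the optimality conditions by a case analysis. This has two limitations.

- *Time.* For $(2,3)$-mixing the bound is $O(m^2(n+\log m)+n\log n)$, which is cubic for square games.
- *Algebra.* The cells have dimension $s+t-2$, so each new pair $(s,t)$ needs a new analysis. For $(3,3)$, Section 6 of [10] suggests that the minimum may involve a quintic equation with no solution in radicals.

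### 1.3 The edge approach

We treat the two best-response payoffs as variables. Each player then chooses a point of a polytope, and both regrets are affine in that point. Since there are only two regrets, each player can move to an *edge* of her polytope without increasing either one. Every mixing problem therefore reduces to problems on a square. On a square, it suffices to inspect the boundary and intersect one line with one conic.

When $t$ is unbounded, the column player's polytope has too many edges. We then enumerate only the row player's edges. For each edge, guessing one ratio turns the problem into a linear program, and an error in the guess has only a second-order effect.

### 1.4 Main contributions

- For all $s,t$, a rational instance has an optimal solution in a field $\mathbb Q(\sqrt d)$. For fixed $s,t$, we compute it within the bounds of Table 1 (Theorem 4.2).
- For fixed $s$ and unbounded $t$, we give a fully polynomial approximation scheme with *relative* error (Theorem 4.4).
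- The strong upper bound constructor of [10] reduces exactly to $2\times2$ submatrices (Proposition 5.1).
- Exact $(2,t)$-mixing is NP-hard for unbounded $t$. Under ETH, the exponent of the exact algorithm cannot be made $o(s+t)$. Under SETH, the approximation scheme is optimal up to a polynomial factor of fixed degree (Theorem 6.1).

### 1.5 Organization

Section 2 fixes notation. Section 3 reduces mixing to edges, and Section 4 presents the algorithms. Section 5 treats upper bound constructors. One small game serves as an example throughout these three sections. Section 6 states the lower bounds, and Section 7 concludes. The proofs are in Appendices A–C.

## 2 Preliminaries

#### Vectors and simplices

Write $[n]=\{1,\dots,n\}$, and let $\Delta_n$ be the set of probability vectors in $\mathbb R^n$. The largest entry of a vector $u$ is $\max\{u\}$. A function of two arguments is *biaffine* if it is affine in each argument separately.

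#### Games and regrets

A bimatrix game is a pair $R,C\in[0,1]^{m\times n}$. The regrets at $(x,y)\in\Delta_m\times\Delta_n$ are
$$f_R(x,y)=\max\{Ry\}-x^{\mathsf T}Ry,\qquad f_C(x,y)=\max\{C^{\mathsf T}x\}-x^{\mathsf T}Cy.$$
Put $f=\max\{f_R,f_C\}$. A profile is an $\epsilon$-approximate Nash equilibrium when $f\le\epsilon$.

#### Computation and hypotheses

Inputs are rational and have binary length $L$. A pure strategy may be specified by its index. We use two standard tools.

**Fact 2.1** ([21]; [4] applied to the polar polytope). Fix $d$. A full-dimensional polytope in $\mathbb R^d$ defined by $N$ inequalities has $O(N^{\lfloor d/2\rfloor})$ edges. Given an interior point, they can be listed with $O(N\log N+N^{\lfloor d/2\rfloor})$ arithmetic operations.

**Fact 2.2** ([14, Theorem 6.4.9]). Given a polynomial-time separation routine for a rational polytope, a linear objective can be minimized over it exactly. The time is polynomial in the dimension, the length of the objective, and the maximum length of a defining inequality.

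The exponential-time hypothesis (ETH) says that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$. Its strong form (SETH) says that for every $\delta>0$, there is a width $r$ such that $r$-SAT cannot be solved in time $O(2^{(1-\delta)N})$. See [16].

## 3 The mixing problem on edges

**Definition 3.1** ($(s,t)$-mixing [10]). The input is a game $(R,C)$ with strategies $x_1,\dots,x_s\in\Delta_m$ and $y_1,\dots,y_t\in\Delta_n$, which form the columns of matrices $X$ and $Y$. The task is to find $(\alpha,\beta)$ attaining
$$f^*=\min_{\alpha\in\Delta_s,\ \beta\in\Delta_t}f(X\alpha,Y\beta).$$
A solution has *relative error* $\epsilon$ if its value is at most $(1+\epsilon)f^*$.

**Example 3.2.** Mix the first two rows and the first two columns of
$$R=\begin{pmatrix}0&0&0\\0&1&0\\1&1&1\end{pmatrix},\qquad C=\begin{pmatrix}1&1/2&1\\1/2&0&1\\0&0&1\end{pmatrix}.$$
If the second row has weight $\theta$ and the second column has weight $\omega$, then $f_R=1-\theta\omega$ and $f_C=(\theta+\omega)/2$.

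In this example the best-response payoffs are constant. In general they are piecewise linear, and we remove them by passing to the polytopes
$$P=\{(\alpha,v):\alpha\in\Delta_s,\ \max\{C^{\mathsf T}X\alpha\}\le v\le2\},$$
$$Q=\{(\beta,u):\beta\in\Delta_t,\ \max\{RY\beta\}\le u\le2\}.$$
The polytope $P$ has dimension $s$ and is defined by $n+s+1$ inequalities. Likewise, $Q$ has dimension $t$ and is defined by $m+t+1$ inequalities.

For $p=(\alpha,v)\in P$ and $q=(\beta,u)\in Q$, define
$$F(p,q)=u-\alpha^{\mathsf T}X^{\mathsf T}RY\beta,\qquad G(p,q)=v-\alpha^{\mathsf T}X^{\mathsf T}CY\beta.$$
These functions are biaffine and take values in $[0,2]$. They satisfy $F\ge f_R$ and $G\ge f_C$, with equality when $u$ and $v$ are as small as possible. Hence
$$f^*=\min_{P\times Q}\max\{F,G\},\tag{1}$$
and any minimizer in (1) gives an optimal mix.

**Lemma 3.3.** Let $P,Q$ be any polytopes of positive dimension, and let $F,G$ be biaffine. Then $\max\{F,G\}$ has a minimizer $(p,q)$ with $p$ on an edge of $P$ and $q$ on an edge of $Q$.

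The proof is in Appendix A.1.

## 4 Algorithms for the mixing phase

A product of two edges is parametrized by the square $[0,1]^2$. Minimization on a square is also the basic step of the $(2,2)$-algorithm in [10]. The following lemma gives a closed form for it. Subscripts denote partial derivatives.

**Lemma 4.1.** Let $F,G$ be biaffine in $(\theta,\omega)\in[0,1]^2$. Then $J=F_\theta G_\omega-F_\omega G_\theta$ is affine. Suppose that $\max\{F,G\}$ has no minimizer on the boundary of the square. Then $J=0$ defines a line, $F-G$ has at most two zeros on this line, and every minimizer is one of these zeros.

Combining the two lemmas gives the main theorem.

**Theorem 4.2.** *For instances with rational data, the following hold.*

1. *For all $s,t$, there is an optimal mix whose coefficients and value lie in a single field $\mathbb Q(\sqrt d)$. They have representations $a+b\sqrt d$ with rational $a,b,d$ of length $\operatorname{poly}(L)$.*
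2. *For all fixed $s,t$, such a mix can be computed with*
$$O\big(mn+m\log m+n\log n+n^{\lfloor s/2\rfloor}m^{\lfloor t/2\rfloor}\big)$$
*arithmetic operations and comparisons on rationals of length $\operatorname{poly}(L)$.*
3. *In particular, $O(mn+m\log m+n\log n)$ operations suffice when $s,t\le3$.*

The proofs are in Appendices A.2 and A.3.

**Example 4.3.** In Example 3.2, the minimum on the boundary is $2/3$, attained at $(1,1/3)$. We have $J=(\theta-\omega)/2$. On the line $\theta=\omega$, the equation $F=G$ becomes $1-\theta^2=\theta$. Thus
$$f^*=\frac{\sqrt5-1}{2}<\frac23.$$
The square root in Theorem 4.2 is therefore necessary.

We next let one player have arbitrarily many strategies.

**Theorem 4.4.** *Fix $s$. For arbitrary $t$ and rational $\epsilon\in(0,1]$, a rational mix with relative error $\epsilon$ can be computed in time*
$$n^{\lfloor s/2\rfloor}\,\epsilon^{-1/2}\,\operatorname{poly}(L,\log(1/\epsilon)).$$
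*The degree of the polynomial does not depend on $s$.*

The proof is in Appendix A.4. One may take $y_1,\dots,y_t$ to be all pure columns, which leaves the column player unrestricted. Since the error is relative, the algorithm returns an exact Nash equilibrium whenever one can be mixed from the given strategies.

## 5 Approximation analysis

To analyze a search phase, Deng, Li and Li bound $f^*$ in terms of the regrets $\Phi_{ij}=f_R(x_i,y_j)$ and $\Psi_{ij}=f_C(x_i,y_j)$. Their *strong upper bound constructor* is
$$f^*\le h^*:=\min_{\alpha\in\Delta_s,\ \beta\in\Delta_t}\max\{\alpha^{\mathsf T}\Phi\beta,\ \alpha^{\mathsf T}\Psi\beta\}.$$
As easier substitutes, they propose a *simple* constructor, in which only one player mixes, and a *hybrid* constructor, in which each player mixes two strategies. The hybrid constructor turns out to lose nothing.

**Proposition 5.1.** *Let $s,t\ge2$.*

1. *The value $h^*$ is the minimum of the corresponding values over all choices of two rows and two columns of $(\Phi,\Psi)$. Each of these is given by Lemma 4.1.*
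2. *Every pair $\Phi,\Psi\in[0,1]^{s\times t}$ arises from an instance with $f^*=h^*$. Thus no valid bound depending only on $\Phi,\Psi$ is smaller than $h^*$.*

The proof is in Appendix B. In Example 3.2, the simple constructor gives $2/3$, whereas $h^*=(\sqrt5-1)/2$.

## 6 The hardness of mixing problems

The $(1,t)$-mixing problem is a linear program for every $t$, so one might hope that a bound on $s$ alone makes exact mixing easy. This fails as soon as the row player has a second strategy.

**Theorem 6.1.** *Let $t$ be part of the input. The lower bounds below hold even when all given strategies are pure.*

1. *Deciding whether $f^*\le\tau$ for a rational $\tau$ is in NP for arbitrary $s,t$. It is NP-complete for $s=2$ and $\tau=1/4$.*
2. *Under ETH, exact $(2,t)$-mixing has no algorithm with running time $g(t)L^{o(t)}$, for any computable $g$.*
3. *Under SETH, for every $\delta>0$, $(2,t)$-mixing with relative error $\epsilon$ has no algorithm with running time $\epsilon^{-1/2+\delta}\operatorname{poly}(L)$.*
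4. *Under SETH, for every integer $k\ge1$ and rationals $c,\delta>0$, $(2k+1,t)$-mixing with relative error $n^{-c}$ has no algorithm with running time $O(L^{k+c/2-\delta})$.*

The proof is in Appendix C. In the setting of statement 4, Theorem 4.4 takes time $n^{k+c/2}\operatorname{poly}(L)$. The two exponents differ by an absolute constant, independent of $k$ and $c$. So, under SETH, the costs of more strategies and of higher accuracy must multiply. The same conclusion holds for even $s\ge4$, by repeating a strategy.

## 7 Conclusion and Discussion

Optimal mixing in a bimatrix game takes place on a pair of edges. This gives an exact subroutine for any search phase that produces a fixed number of strategies. It also gives an approximation scheme when only one player's list is bounded. These results concern the mixing phase, and do not by themselves lower the worst-case guarantee for approximate Nash equilibria.

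Two questions remain. Under ETH, the exponent for exact mixing with $s,t\ge2$ is linear in $s+t$, but we have not determined its leading constant. Also, with three or more players a best-response payoff depends on several opponents, so the product structure in (1) is lost and another argument is needed.

## A Mixing algorithms

### A.1 Proof of Lemma 3.3

Take a minimizer $(p,q)$, and write $a=F(\cdot,q)$ and $b=G(\cdot,q)$. Consider the nonempty polytope
$$P'=\{p'\in P:a(p')-b(p')=a(p)-b(p)\}.$$
Let $p'$ be a vertex of $P'$ that minimizes $a$. Then $a(p')\le a(p)$, and hence also $b(p')\le b(p)$.

The point $p'$ lies in the relative interior of some face of $P$. If that face had dimension at least two, it would contain a segment centered at $p'$ on which $a-b$ is constant. This is impossible because $p'$ is a vertex of $P'$. So $p'$ lies on an edge of $P$, and $(p',q)$ is still a minimizer.

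Now hold $p'$ fixed and apply the same argument to $q$. ∎

### A.2 Proof of Lemma 4.1

Write $F=a_0+a_1\theta+a_2\omega+a_3\theta\omega$ and $G=b_0+b_1\theta+b_2\omega+b_3\theta\omega$. The terms in $\theta\omega$ cancel in $J$, leaving
$$J=(a_1b_2-a_2b_1)+(a_1b_3-a_3b_1)\theta+(a_3b_2-a_2b_3)\omega.$$

Suppose that no minimizer is on the boundary. Let $(\theta^*,\omega^*)$ be a minimizer, with value $\tau$.

**Step 1: Derive the first-order conditions.** At the minimizer, $F_\theta G_\theta<0$. Otherwise both functions would be nonincreasing in one horizontal direction, and we could move to the boundary. Similarly, $F_\omega G_\omega<0$.

Both gradients are thus nonzero. It follows that $F=G=\tau$ there, since otherwise a small move would decrease the larger function. The gradients are linearly dependent, since otherwise some direction would decrease both functions. By the sign conditions, there is $\lambda\in(0,1)$ with
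$$\lambda\nabla F+(1-\lambda)\nabla G=0.$$

Put $\xi=\theta-\theta^*$ and $\zeta=\omega-\omega^*$. For some constants $c,c_1,c_2,c_3$, we then have
$$H:=\lambda F+(1-\lambda)G=\tau+c\,\xi\zeta,\qquad E:=F-G=c_1\xi+c_2\zeta+c_3\xi\zeta,$$
where $c_1c_2\ne0$.

**Step 2: Exclude $c=0$.** The function $E$ has opposite signs at the two ends of the horizontal segment through the minimizer. The boundary of the square is connected, so $E$ vanishes at a boundary point. If $c=0$, then $F=G=H=\tau$ at that point, a contradiction.

**Step 3: Intersect the line with the conic.** Since $F=H+(1-\lambda)E$ and $G=H-\lambda E$,
$$J=E_\xi H_\zeta-E_\zeta H_\xi=c(c_1\xi-c_2\zeta).$$
So $J=0$ is the line $(\xi,\zeta)=(c_2\sigma,c_1\sigma)$, $\sigma\in\mathbb R$, which passes through the minimizer. On it,
$$E=c_1c_2\,\sigma(2+c_3\sigma).$$
This is a nonzero polynomial of degree at most two, and it vanishes at the minimizer. ∎

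### A.3 Proof of Theorem 4.2

**Algorithm 1 (exact mixing).**

1. Compute $RY$, $C^{\mathsf T}X$, $X^{\mathsf T}RY$ and $X^{\mathsf T}CY$.
2. List the edges of $P$ and $Q$.
3. For each pair of edges, express $F,G$ on $[0,1]^2$ and collect the following candidates.
   - Take one minimizer of $\max\{F,G\}$ on each side of the square.
   - If $J$ is nonconstant and $F-G$ is not identically zero on the line $J=0$, take the zeros of $F-G$ on this line that lie in the square.
4. Return the coefficients $(\alpha,\beta)$ of the best candidate.

Correctness follows from (1), Lemma 3.3 and Lemma 4.1.

On a side of the square we minimize the maximum of two affine functions. It suffices to test the endpoints and the crossing point, so these candidates are rational. The other candidates come from one rational equation of degree at most two. The vertices of $P$ and $Q$ have length $\operatorname{poly}(L)$ by Cramer's rule, for arbitrary $s,t$. This proves statement 1.

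Now fix $s,t$. Step 1 takes $O(mn)$ operations. After eliminating one simplex coordinate, $P$ is full-dimensional in $\mathbb R^s$, and the uniform $\alpha$ with $v=3/2$ is an interior point. The same holds for $Q$. Fact 2.1 therefore lists their $O(n^{\lfloor s/2\rfloor})$ and $O(m^{\lfloor t/2\rfloor})$ edges within the claimed bound.

Each pair of edges gives at most six candidates and takes $O(1)$ operations. Square roots are kept symbolically. Two numbers $a+b\sqrt d$ and $a'+b'\sqrt{d'}$ are compared with $O(1)$ rational operations, by checking signs and squaring at most twice. This proves statements 2 and 3. ∎

**Remark A.1.** No nondegeneracy assumption is needed. If the edge enumeration handles degeneracy by symbolic perturbation, it yields the limits of the edges of polytopes converging to $P$ and $Q$. These segments lie in $P$ and $Q$, and Lemma 3.3 holds for them by compactness. Both of our algorithms use only these two properties.

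### A.4 Proof of Theorem 4.4

Let $\eta$ be the largest power of $1/4$ that is at most $\epsilon/2$, and put $H=\eta^{-1/2}$. Define
$$\mathcal K=\{2^i(1+l/H):\ i,l\in\mathbb Z,\ |i|\le2\log_2(1/\eta),\ 0\le l<H\}.$$
This set has $O(\epsilon^{-1/2}\log(2/\epsilon))$ elements. For an edge of $P$ with ordered endpoints $p_0,p_1$, write
$$a_i=F(p_i,q),\qquad b_i=G(p_i,q)\qquad(i=0,1).$$
These are affine functions of $q\in Q$ with values in $[0,2]$.

**Algorithm 2 (mixing with relative error).**

1. List the edges of $P$. For each endpoint $p$, minimize $\max\{F(p,q),G(p,q)\}$ over $q\in Q$ by linear programming. Let $f_0$ be the best value. If $f_0=0$, return that solution.
2. Put $M=\lceil2/(\eta f_0)\rceil$. For each edge, each order of its endpoints and each $\kappa\in\mathcal K$, minimize $\tau$ over $q\in Q$ and $\tau\in[0,2]$, subject to
$$\kappa(1-\lambda)\big[\lambda a_0+(1-\lambda)b_0-\tau\big]+\lambda\big[\lambda a_1+(1-\lambda)b_1-\tau\big]\le0\tag{2}$$
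for all $\lambda\in\{0,1/M,\dots,1\}$. For the resulting $q$, minimize $\max\{F,G\}$ along the edge.
3. Return the best solution found in steps 1 and 2.

Each program in step 2 is feasible with $\tau=2$. By Lemma 3.3, fix an optimum $(p^*,q^*)$ with $p^*$ on an edge. At $q^*$, one endpoint of this edge has $F+G\le2f^*$. Since $F,G\ge0$, we get $f_0\le2f^*$. In particular, the algorithm is exact when $f^*=0$. Assume from now on that $f^*>0$. Then $1/M\le\eta f^*$.

**Step 1: A feasible point gives a good mix.** Suppose $(q,\tau)$ satisfies (2). The weights $\kappa(1-\lambda)$ and $\lambda$ are nonnegative and not both zero. Hence
$$\min_{i=0,1}\big(\lambda a_i+(1-\lambda)b_i\big)\le\tau$$
at every grid point. The left side is $2$-Lipschitz in $\lambda$, so it is at most $\tau+1/M$ throughout $[0,1]$. The minimax theorem gives
$$\min_{p\in[p_0,p_1]}\max\{F(p,q),G(p,q)\}\le\tau+\eta f^*.\tag{3}$$

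**Step 2: Find the ratio to be guessed.** If $f_0\le(1+\eta)f^*$, we are done. Otherwise write $p^*=(1-\theta)p_0+\theta p_1$, and evaluate $a_i,b_i$ at $q^*$. Both endpoints satisfy $\max\{a_i,b_i\}>(1+\eta)f^*$, so $0<\theta<1$.

The numbers $a_0,a_1$ cannot both exceed $f^*$, and neither can $b_0,b_1$. We may therefore order the endpoints so that
$$A:=a_0-f^*>\eta f^*,\qquad B:=b_1-f^*>\eta f^*.$$
Put $U=f^*-a_1$ and $V=f^*-b_0$. The inequalities $F,G\le f^*$ at the optimum read
$$(1-\theta)A\le\theta U,\qquad\theta B\le(1-\theta)V.$$
Thus $0<U,V\le f^*$ and $AB\le UV\le(f^*)^2$. It follows that $A,B<f^*/\eta$, and so $\eta^2<B/A<\eta^{-2}$.

Rounding $B/A$ down gives $\kappa\in\mathcal K$ with $\rho:=B/(\kappa A)\in[1,1+1/H]$. Therefore
$$(\kappa A+B)^2=\kappa AB\Big(4+\frac{(\rho-1)^2}{\rho}\Big)\le(4+\eta)\kappa UV\le4(1+\eta)^2\kappa UV.\tag{4}$$

**Step 3: Verify feasibility.** Take $q=q^*$ and $\tau=(1+\eta)f^*\le2$. Constraint (2) rearranges to
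$$\lambda(1-\lambda)\big[\kappa(a_0-\tau)+(b_1-\tau)\big]\le\lambda^2(\tau-a_1)+\kappa(1-\lambda)^2(\tau-b_0).$$
The left side is at most $\lambda(1-\lambda)(\kappa A+B)$. Since $U,V\le f^*$, we have $\tau-a_1\ge(1+\eta)U$ and $\tau-b_0\ge(1+\eta)V$. By the AM–GM inequality, the right side is at least
$$2\lambda(1-\lambda)(1+\eta)\sqrt{\kappa UV}.$$
So (4) implies (2) for every $\lambda\in[0,1]$. By (3), the output has value at most $(1+2\eta)f^*\le(1+\epsilon)f^*$.

**Step 4: Bound the running time.** There are $O(n^{\lfloor s/2\rfloor}|\mathcal K|)$ programs. The number $f_0$ has length $\operatorname{poly}(L)$, so each inequality (2) has length $\operatorname{poly}(L,\log(1/\epsilon))$.

Although $M$ may be exponentially large, separation is easy. For given $(q,\tau)$, the left side of (2) is a polynomial of degree at most two in $\lambda$. Its maximum over the grid occurs at $0$, at $1$, or at a grid point adjacent to its stationary point. Fact 2.2 thus solves each program in polynomial time, with a degree independent of $s$. ∎

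## B Approximation analysis

**Proof of Proposition 5.1.** For statement 1, apply Lemma 3.3 to $\Delta_s$ and $\Delta_t$. A point on an edge of a simplex has at most two nonzero coordinates.

For statement 2, take an $(s+1)\times(t+1)$ game with $R_{ij}=1-\Phi_{ij}$ and $C_{ij}=1-\Psi_{ij}$ for $i\le s$, $j\le t$. Fill the last row of $R$ and the last column of $C$ with ones, and all remaining entries with zeros. The given strategies are the first $s$ rows and the first $t$ columns. Both best-response payoffs always equal one. Hence $f_R=\alpha^{\mathsf T}\Phi\beta$ and $f_C=\alpha^{\mathsf T}\Psi\beta$. ∎

## C Proof of Theorem 6.1

### C.1 Digits on a parabola

Fix integers $K\ge1$ and $B\ge2$, and put $D=2KB$ and $\Lambda=32D$. For $h\in[K]$ and $a\in\{0,\dots,D\}$, define the following affine functions of $\beta\in\Delta_{2K+1}$:
$$d_h=D\beta_h,\qquad w_h=D^2\beta_{K+h},\qquad z_{K+1}=0,\qquad z_h=\frac{d_h+z_{h+1}}{\Lambda},$$
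$$z=z_1,\qquad w=\sum_{h=1}^K\Lambda^{-2h}w_h,\qquad\ell_{h,a}=w_h-2a(d_h+z_{h+1})+a^2.$$
Downward induction gives $0\le z_h\le1/16$. The $d_h$ serve as the digits of $z$, and $\ell_{h,a}$ detects whether digit $h$ differs from $a$.

**Lemma C.1.**

1. For every $(a_h)\in\{0,\dots,B-1\}^K$, there is $\beta$ such that $w=z^2$, $d_h=a_h$ and $\ell_{h,a}\ge\frac34|d_h-a|$ for all $h,a$.
2. Suppose that $\beta$ and $\nu\ge0$ satisfy $\ell_{h,a}+\nu\ge\frac34|d_h-a|$ for all $h,a$. Let $a_h$ be an integer nearest to $d_h$. Then for every $S\subseteq[K]$,
$$\nu+w-z^2\ge\frac{\Lambda^{-2K}}6\Big(\nu+\sum_{h\in S}\ell_{h,a_h}\Big).$$

*Proof.* Put $\sigma_h=w_h-d_h^2-2d_hz_{h+1}=w_h-\Lambda^2z_h^2+z_{h+1}^2$. Telescoping and direct expansion give
$$w-z^2=\sum_h\Lambda^{-2h}\sigma_h,\qquad\ell_{h,a}=\sigma_h+(d_h-a)^2+2z_{h+1}(d_h-a).\tag{5}$$

For statement 1, set $d_h=a_h$ and choose $w_h$ so that $\sigma_h=0$. Then $0\le w_h\le B^2$. The first $2K$ coordinates of $\beta$ sum to at most $KB/D+KB^2/D^2\le3/4$, and the last coordinate takes the remaining mass. By (5), $w=z^2$. Since $d_h-a$ is an integer,
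$$\ell_{h,a}\ge|d_h-a|\big(|d_h-a|-\tfrac18\big)\ge\tfrac34|d_h-a|.$$

For statement 2, put $\delta_h=|d_h-a_h|\le1/2$ and $\mu_h=\ell_{h,a_h}+\nu\ge\frac34\delta_h\ge0$. By (5),
$$\sigma_h\ge\ell_{h,a_h}-\tfrac58\delta_h\ge\tfrac16\mu_h-\nu.$$
As $\sum_h\Lambda^{-2h}\le1/2$, we obtain
$$\nu+w-z^2\ge\frac\nu2+\frac{\Lambda^{-2K}}6\sum_{h\in S}\mu_h.$$
The claim follows because $\mu_h\ge\ell_{h,a_h}$. ∎

### C.2 A game with two given rows

A *constraint system* has $K$ variables with domain $\{0,\dots,B-1\}$ and a list of forbidden partial assignments $(a_h)_{h\in S}$. It is satisfiable if some full assignment extends none of them. We add to the list all single assignments $h\mapsto a$ with $B\le a\le D$.

Let $\mathcal V$ consist of the following affine functions:

- the *basic functions* $0$ and $\pm\frac34(d_h-a)-\ell_{h,a}$, for all $h,a$;
- a *test* $\frac34-\sum_{h\in S}\ell_{h,a_h}$ for each forbidden partial assignment.

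Put $\nu=\max_{g\in\mathcal V}g\ge0$. Let $W$ be the least positive integer that bounds $|z|$, $|w|$ and all $|g|$, $g\in\mathcal V$, on the simplex. Then $W=O(KD^2)$.

The game has two given rows, indexed by $i\in\{0,1\}$, and one further row for each $g\in\mathcal V$. It has $t=2K+1$ given columns and one extra column. For a given column $l$, evaluate all functions at the $l$th vertex of $\Delta_t$ and set
$$R_{il}=\frac14+\frac{iz-w}{8W},\qquad C_{il}=\frac14+\frac{z-i}{8W},\qquad R_{gl}=\frac12+\frac g{8W}.\tag{6}$$
In the extra column, set $C_{i,t+1}=1/2$ for $i=0,1$. All other entries are zero.

All entries lie in $[0,1]$, and those in the given rows are at most $1/2$. The row player's best-response payoff is therefore $1/2+\nu/(8W)$, and the column player's is $1/2$. If row $1$ has weight $\theta$, then
$$f_R=\frac14+\frac{\nu+w-\theta z}{8W},\qquad f_C=\frac14+\frac{\theta-z}{8W}.\tag{7}$$

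**Lemma C.2.** Put $\Gamma=\Lambda^{-2K}/(192W)$. If the system is satisfiable, then $f^*\le1/4$. Otherwise $f^*\ge1/4+\Gamma$.

*Proof.* For a satisfying assignment, take $\beta$ from Lemma C.1(1). The basic functions are at most zero, and all $\ell_{h,a}$ are nonnegative. Every test contains a term $\ell_{h,a}\ge3/4$. Hence $\nu=0$, and $\theta=z$ gives $f=1/4$.

If the system is unsatisfiable, take any $(\theta,\beta)$ and round each $d_h$ to a nearest integer $a_h$. The result extends a forbidden partial assignment, say on $S$. Its test is at most $\nu$, so in particular
$$\nu+\sum_{h\in S}\ell_{h,a_h}\ge\frac12.\tag{8}$$
Lemma C.1(2) gives $\nu+w-z^2\ge\Lambda^{-2K}/12$. Averaging with weights proportional to $1$ and $z$, we get
$$\max\{\nu+w-\theta z,\ \theta-z\}\ge\frac{\nu+w-z^2}{1+z}\ge\frac{\Lambda^{-2K}}{24}.$$
By (7), $f\ge1/4+\Gamma$. ∎

The entries have $O(K\log(KB))$ bits. The game can be built in time polynomial in $K$, $B$ and the length of the list.

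### C.3 Proof of statements 1–3

**Statement 1.** By Lemma 3.3, the four endpoints of two edges form a certificate of polynomial length. The verifier checks that they lie in $P$ and $Q$, and solves the problem on the square as in Algorithm 1.

For hardness, apply Lemma C.2 to 3-SAT. Here $B=2$, and each clause forbids the partial assignment that falsifies it.

**Statement 2.** Given a graph on $B$ vertices, use $K$ variables, and forbid any two of them from taking equal or nonadjacent values. The system is satisfiable exactly when the graph has a $K$-clique. The game has $t=2K+1$ and $L=\operatorname{poly}(K,B)$. Under ETH, $K$-Clique has no algorithm with running time $g(K)B^{o(K)}$ for any computable $g$ [5].

**Statement 3.** Take a formula of fixed width $r$ on $N$ variables. Put $K=\lceil\sqrt N\rceil$ and $B=2^K$, and pack the Boolean variables into $K$ digits of $K$ bits each. Each of the $O(N^r)$ clauses forbids at most $B^r$ partial assignments. Hence
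$$L=2^{O(\sqrt N)},\qquad1/\Gamma=2^{2K^2+O(K\log K)}=2^{2N+o(N)}.$$
A mix with relative error $\epsilon=\Gamma$ distinguishes the two cases of Lemma C.2. To read off the answer, it suffices to evaluate $f$ on $\operatorname{poly}(N)$ leading bits of each coefficient. For $\delta<1/2$, the assumed algorithm would therefore solve $r$-SAT in time $2^{(1-2\delta)N+o(N)}$ for every $r$. This contradicts SETH. ∎

### C.4 Proof of statement 4

The additional given rows will describe a polynomial whose minimizers select $k$ partial assignments. The next lemma prevents it from selecting more.

**Lemma C.3.** Let $p$ be a monic polynomial of degree $2k$, and put $\rho_j=p(j)-\min_{j'\in[T]}p(j')$ for $j\in[T]$. At most $k$ even indices satisfy $\rho_j<1/(k+1)$.

*Proof.* Take even indices $j_0<\dots<j_k$, and consider the $2k+1$ nodes
$$j_0<j_0+1<j_1<\dots<j_{k-1}+1<j_k.$$
Lagrange interpolation expresses the leading coefficient as
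$$1=\sum_u\frac{\rho_u}{\prod_{u'\ne u}(u-u')},$$
where $u,u'$ range over the nodes. The denominators are positive integers at the even nodes and negative integers at the odd nodes. All $\rho_u$ are nonnegative, so $\rho_{j_0}+\dots+\rho_{j_k}\ge1$. ∎

Now fix $k,c,\delta$, and take a formula of fixed width on $N$ variables, with $N$ large.

**Step 1: Split the variables.** Put $b=\lceil N/(k+c/2)\rceil$. Form $k$ blocks of $b$ variables. At most $cb/2$ variables remain. Pack them into $K=\lceil\sqrt{cb/2}\rceil$ digits with $B=2^K$.

Put $T=2k2^b$. Label the even indices of $[T]$ bijectively by the pairs consisting of a block and an assignment to it. The columns of the game are the pairs $(j,l)\in[T]\times[2K+2]$. A column is given if $j$ is even and $l\le2K+1$. A mix of given columns has a marginal $\pi$ on $j$ and a marginal $\beta\in\Delta_{2K+1}$ on $l$.

**Step 2: Choose the tests.** Let $\mathcal V$ contain the basic functions of $\beta$, together with the following tests of the form
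$$\frac34-k\,\pi(I)-\sum_{h\in S}\ell_{h,a_h}.$$

- For each $h$ and each $B\le a_h\le D$, take $I=\varnothing$ and $S=\{h\}$.
- For each block, let $I$ be its set of indices, and take $S=\varnothing$.
- For each clause, let $I$ be the set of indices whose labels satisfy it, and let $S$ be the set of digits it involves. Take one test for each assignment $(a_h)_{h\in S}$ that makes none of its literals true.

Define $\nu$, $W$ and $\Gamma$ from this family as before.

**Step 3: Define the payoffs.** Put $\Theta=(T+1)^{2k}$. The given rows $i=0,\dots,2k$ carry the monic polynomials
$$p_0(\xi)=p_{2k}(\xi)=\xi^{2k}-\Theta\sum_{e=1}^{2k-1}\xi^e,\qquad p_i(\xi)=p_0(\xi)+8k\Theta\,\xi^i\quad(1\le i<2k).$$
Let $W'=\max_{i,\,j\in[T]}|p_i(j)|$ and $\kappa=1/(16k(k+1)W')$.

Start with the payoffs (6), evaluating the functions at each given column. Row $2k$ plays the role of row $1$, and the other given rows play the role of row $0$. The column player's payoff in a given row depends only on $l$. Extend it to all $j$, with $l=2K+2$ as the extra column. Set all other entries to zero.

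Next multiply all payoffs by $\kappa$. Finally, in given row $i$ and column $(j,l)$, add $\frac14-p_i(j)/(4W')$ to the column player's payoff. All entries lie in $[0,1]$.

For a row mix $\alpha$, put $\theta=\alpha_{2k}$ and $p=\sum_i\alpha_ip_i$, and define $\rho_j$ as in Lemma C.3. The column player's payoff is the sum of a term in $j$ and a term in $l$. Hence
$$f_R=\kappa\Big(\frac14+\frac{\nu+w-\theta z}{8W}\Big),\qquad f_C=\kappa\Big(\frac14+\frac{\theta-z}{8W}\Big)+\frac1{4W'}\sum_j\pi_j\rho_j.\tag{9}$$

**Step 4: Treat a satisfiable formula.** Let $j_1,\dots,j_k$ label the blocks of a satisfying assignment, and let $\pi$ be uniform on them. Obtain $\beta$ from its digits by Lemma C.1(1), and mix the columns by the product of $\pi$ and $\beta$. In every test, either $k\pi(I)\ge1$ or some term $\ell_{h,a}$ is at least $3/4$. Thus $\nu=0$.

Write $\prod_{a=1}^k(\xi-j_a)^2=\sum_i\gamma_i\xi^i$, so that $|\gamma_i|\le\Theta$. Set
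$$\alpha_i=\frac{\gamma_i+\Theta}{8k\Theta}\quad(1\le i<2k),\qquad\alpha_{2k}=z.$$
These weights are nonnegative and sum to at most $1/2+1/16$. Give the remainder to row $0$. Then $p$ equals $\prod_a(\xi-j_a)^2$ up to an additive constant, so $\rho_{j_a}=0$ for every $a$. By (9), $f=\kappa/4$.

**Step 5: Treat an unsatisfiable formula.** We claim that every mix has $f\ge\kappa(1/4+\Gamma)$. We may assume that $f\le\kappa$.

Let $Z$ be the set of even $j$ with $\rho_j<1/(k+1)$. Lemma C.3 gives $|Z|\le k$. The first term of $f_C$ in (9) is nonnegative, so
$$\pi([T]\setminus Z)\le(k+1)\sum_j\pi_j\rho_j\le4(k+1)W'\kappa=\frac1{4k}.$$

Round the digits to nearest integers. Some test agrees with the rounded digits and has $I\cap Z=\varnothing$:

- If a rounded digit is at least $B$, take a test of the first kind.
- If some block has no index in $Z$, take a test of the second kind.
- Otherwise $Z$ has exactly one index in each block. Together with the rounded digits, it defines a truth assignment. Take the test of a clause that this assignment falsifies.

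For this test $k\pi(I)\le1/4$, so (8) holds. The calculation following (8), applied to (9), proves the claim.

**Step 6: Compare the running times.** The two cases differ by a factor of at least $1+4\Gamma$, and $1/\Gamma=2^{cb+o(b)}$. The game has $2^{b+o(b)}$ columns, $2^{o(b)}$ rows and entries of length $\operatorname{poly}(b)$. Duplicate a column that is not given until $n^{-c}\le\Gamma$. This changes no regret, and we still have $L=2^{b+o(b)}$.

A mix with relative error $n^{-c}$ now decides the formula. Building the game and evaluating the output to sufficient precision take time $2^{b+o(b)}$. An algorithm with running time $O(L^{k+c/2-\delta})$ would therefore decide it in time $2^{(1-\delta')N+o(N)}$. Here $\delta'>0$ depends on $k,c,\delta$ but not on the width of the formula. This contradicts SETH. ∎
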